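# ON THE COMPUTATIONAL HARDNESS OF BRENIER MAPS AND THEIR POTENTIALS

Claude

*Autonomous unpublished manuscript*

Convergence rates for the potential of the Brenier map have been studied under smoothness of the densities and a Poincaré inequality. Whether the potential can also be computed efficiently in high dimension has been left open. This article shows that these conditions do not suffice, even with constants independent of the dimension $d$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. We construct explicit polynomial densities on $[-1,1]^d$ that are bi-Lipschitz images of the uniform distribution and whose logarithms have bounded Hessians. For every $K$, with regularity constants depending only on $K$, it is NP-hard to approximate their 2-Wasserstein distance within a factor $K$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time estimator recovers the potential to within a small constant times $\sqrt d$ in standard deviation, although $O(\log d)$ observations identify it. Two further results are unconditional and concern a Gaussian source. For some targets with dimension-free regularity, every accurate approximation of the Brenier map has Dirichlet energy of order at least $d^2$, which is the worst possible order. For targets with regularity constants polynomial in $d$, evaluating the map requires $e^{\Omega(d)}$ queries.

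## 1. INTRODUCTION

The Brenier map is the optimal matching between two distributions under quadratic cost. It is the gradient of a convex potential (Brenier, 1991), and it describes equilibrium assignments in matching models as well as multivariate quantiles (Galichon, 2016). Gunsilius (2022) studied the convergence of estimated potentials in standard deviation, assuming smooth positive densities on compact convex supports and a Poincaré inequality. The statistical theory now includes minimax rates (Hütter and Rigollet, 2021; Manole et al., 2024), limit distributions (González-Sanz, Mordant, and Sheng, 2026), and sharp stability bounds (Letrouit and Manole, 2026).

This theory takes for granted that the transport problem between the estimated distributions can be solved. Gunsilius (2022, Sect. 2.4) observes that grid-based implementations need exponentially many points, and names efficient computation in high dimension as an open problem. There are reasons to hope for a positive answer. The semi-dual problem is convex, and the Poincaré inequality is what separates its minimum in that article. Moreover, smoothness and a logarithmic Sobolev inequality make sampling possible in polynomial time (Vempala and Wibisono, 2019).

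We show that the answer under such assumptions is negative in the worst case. Our main result, Theorem 1, concerns pairs of explicit densities on the cube. Their logarithms have bounded Hessians, and they satisfy Poincaré and logarithmic Sobolev inequalities, all with constants independent of $d$. They can be sampled in polynomial time, and a bi-Lipschitz transport between them has a closed form. Nevertheless, their Wasserstein distance is NP-hard to approximate within any prescribed factor, once the regularity constant is large enough in terms of that factor. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient estimator of the potential improves on the error bound of the zero estimator by more than a constant factor. Entropic regularization at a small fixed level is NP-hard as well. The complexity assumption cannot be dropped for the distance: we show that a polynomial-time additive approximation scheme exists if and only if $\mathsf P=\mathsf{NP}$.

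The source measure in Theorem 1 is part of the input. For multivariate quantiles it is a fixed reference measure, and we prove two unconditional results for the standard Gaussian. Theorem 2 gives targets with dimension-free regularity whose Brenier maps are far, in $L^2$, from every map with Lipschitz constant $o(\sqrt d)$ and from every polynomial of degree $o(d)$. Bi-Lipschitz transports to these targets exist, but they are all suboptimal by a large factor. This contrasts with the dimension-free regularity available under convexity assumptions (Caffarelli, 2000; Gwóźdź, 2026). Theorem 3 is an exponential lower bound for all algorithms that access the target through queries and samples. There the regularity constant grows polynomially with $d$.

Earlier hardness results have other causes. Taşkesen, Shafieezadeh-Abadeh, and Kuhn (2023) prove #P-hardness of a semi-discrete problem at exponentially small error. Altschuler and Boix-Adserà (2022) prove NP-hardness for barycenters of a growing number of measures. Closest to our question are the statistical query bound of Niles-Weed and Rigollet (2022) and the lattice-based bound of Divol, Niles-Weed, and Pooladian (2022). In both, the difficulty is to find hidden low-dimensional structure from samples, and the transport problem is easy once it has been found. In Theorem 1 the distributions are easy to learn and may be handed to the algorithm. To our knowledge, this is the first hardness result for two-marginal quadratic transport that holds at constant error per coordinate for known densities with dimension-free regularity. Algorithms that exploit high smoothness (Muzellec et al., 2021) are consistent with it, because their constants depend on $d$.

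The idea behind Theorem 1 is to encode a system of parity equations in a density. Each assignment of the variables then gives a reflection that transports this density to a second one, and the reflection is cheap if the assignment satisfies most equations. These reflections are the gauge transformations of spin glass theory (Nishimori, 2001), and the hardness comes from Håstad (2001). Theorem 2 combines soft covering (Wyner, 1975) with the overlap gap method (Chen et al., 2019; Gamarnik, Jagannath, and Wein, 2020) and the positive-correlation argument of Huang and Sellke (2025). Theorem 3 uses the standard birthday bound.

We make no claim about log-concave measures. Also, the ratio between the upper and lower bounds of our densities on the cube is exponential in $d$, as it is for non-uniform product densities.

Section 2.1 states the main lemma and Section 2.2 the assumptions. Section 2.3 contains the theorems, and Section 2.4 treats two common relaxations. Section 3 concludes. Appendix A lists the results that we quote, and Appendix B contains all proofs.

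## 2. HARDNESS RESULTS

Let $P_X$ and $P_Y$ be absolutely continuous probability measures on $\mathbb R^d$ with finite second moments. We write $W_2(P_X,P_Y)^2$ for the minimum of $E|X-Y|^2$ over couplings, and $\varphi_0$ for the Brenier potential, so that $Y=D\varphi_0(X)$ is optimal. The standard Gaussian measure is $\gamma_d$. Logarithms are natural.

### 2.1. Main Lemma

A *system* consists of a list of $m$ three-element subsets $e\subset\{1,\dots,n\}$, with repetitions allowed, and a sign $J_e\in\{\pm1\}$ for each entry of the list. Its *degree* is the largest number of entries that contain one index. Put $z_e:=\prod_{i\in e}z_i$ and

$$\operatorname{val}(J):=\max_{s\in\{\pm1\}^n}\frac1m\sum_e J_es_e=\max_{z\in[-1,1]^n}\frac1m\sum_eJ_ez_e. \tag{1}$$

The two maxima agree by multilinearity. With $d=n+m$ and $x=(z,w)\in[-1,1]^n\times[-1,1]^m$, let $\mu_J$ be the probability measure with density

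$$f_J(z,w):=2^{-d}\prod_e\Big(1+\tfrac12J_ez_ew_e\Big). \tag{2}$$

Let $\mu_+$ be the same measure with every sign replaced by $+1$. Our hard pairs are

$$P_X=\mu_J,\qquad P_Y=\mu_+. \tag{3}$$

The value of the system can be read off from one linear functional of the potential. Let $\chi(t):=1-t^{12000}$, and define

$$b(z,w):=\big(0,\,(J_ez_e\chi(w_e))_e\big),\qquad G:=\frac{\operatorname{div}(f_Jb)}{f_J},\qquad \tau:=E\Big[\Big(\varphi_0(X)-\tfrac12|X|^2\Big)G(X)\Big],$$

where $X\sim P_X$. Numerical constants are not optimized.

**LEMMA 1.** *Let $0<\eta\le10^{-5}$ and $n\le\eta^2m$. The pair (3) has the following properties.*

(i) *$EG(X)=0$, $EG(X)^2\le12001^2m$, $|G|\le 12001m$, and $\tau=E\langle b(X),X-D\varphi_0(X)\rangle$.*

(ii) *If $\operatorname{val}(J)\ge1-\eta$, then $W_2(P_X,P_Y)\le\sqrt{\eta m}$ and $|\tau|\le m/1600$.*

(iii) *If $\operatorname{val}(J)\le\eta$, then $W_2(P_X,P_Y)\ge\sqrt m/40$ and $\tau\ge m/400$.*

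### 2.2. Assumptions

Since we prove lower bounds, stronger assumptions on the measures give stronger results. The reference measure is the uniform distribution on $[-1,1]^d$, or $\gamma_d$ on $\mathbb R^d$.

**Assumption 1** (Regularity). The measure has a smooth positive density $f$ on $[-1,1]^d$ or on $\mathbb R^d$, and:

(i) $\|D^2\log f\|_{\rm op}\le L$ everywhere.

(ii) The increasing triangular (Knothe–Rosenblatt) map $\Phi$ from the reference measure to $f$ and its inverse are both $L$-Lipschitz.

We call such a measure *$L$-regular*. It is an $L$-Lipschitz image of $\gamma_d$. It therefore satisfies the Poincaré inequality $\operatorname{Var}(v)\le L^2E|Dv|^2$ and the corresponding logarithmic Sobolev inequality. On the cube, Assumptions 1 and 3 of Gunsilius (2022) hold for every degree of smoothness.

**LEMMA 2.** *For a system of degree at most $\Delta$, the measures $\mu_J$ and $\mu_+$ are $C\Delta$-regular, where $C$ is an absolute constant.*

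**Assumption 2** (Efficient estimators). An efficient estimator is a randomized algorithm that runs in time polynomial in $d$. It receives the system, and hence both densities, and may draw independent observations from both. It returns a Boolean circuit that reads finitely many binary digits of $x$ and outputs a number or a vector in binary notation.

The returned function need not be convex or belong to any particular sieve.

### 2.3. Lower Bounds for the Potential and the Map

Put $c_0:=10^{-8}$.

**THEOREM 1** (Hardness under dimension-free regularity). *For every $K\ge1$ there is a $\Delta$ such that the following statements hold for the pairs (3) of degree at most $\Delta$. These pairs are $L$-regular with $L$ depending only on $K$.*

(i) *It is NP-hard to distinguish $W_2(P_X,P_Y)\ge\sqrt d/60$ from $W_2(P_X,P_Y)\le\sqrt d/(60K)$.*

(ii) *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient estimator $\hat\varphi$ satisfies, for every such pair and with probability at least $2/3$,*

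$$\sqrt{\operatorname{Var}_{P_X}(\hat\varphi-\varphi_0)}\le c_0\sqrt d.$$

(iii) *The same holds for efficient estimators $\hat T$ of the map and the bound $\|\hat T-D\varphi_0\|_{L^2(P_X)}\le c_0\sqrt d$.*

The order $\sqrt d$ is the largest possible. Since $|D\varphi_0|\le\sqrt d$, the Poincaré inequality shows that $\hat\varphi=0$ has error at most $L\sqrt d$. The statistical problem, on the other hand, is easy.

**COROLLARY 1** (Statistical–computational gap). *Given $n$ and $m$, the pair (3) can be recovered exactly, in polynomial time and with probability at least $1-1/d$, from $C\log d$ observations of $P_X$. Its Brenier potential then equals $\varphi_0$ up to a constant. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time estimator attains the accuracy of Theorem 1(ii) on all pairs covered there, whatever polynomial number of observations it uses.*

Part (i) of the theorem has a converse.

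**PROPOSITION 1.** *Suppose that $\mathsf P=\mathsf{NP}$, and fix $L$ and $\delta>0$. Consider a family of $L$-regular densities on cubes that can be evaluated from their descriptions in time polynomial in $d$ and in the number of digits required. Then $W_2$ between two members can be computed to within $\delta\sqrt d$ in deterministic polynomial time.*

We now fix $P_X=\gamma_d$. For a map $S$ in the Gaussian Sobolev space $H^1(\gamma_d)$, let

$$\mathcal E(S):=\int\|DS\|_{\rm HS}^2\,d\gamma_d$$

be its Dirichlet energy. An $L$-Lipschitz map has energy at most $L^2d$.

**THEOREM 2** (Regular maps are far from optimal). *For every $K\ge2$ there are $L<\infty$ and $c>0$ such that, for every sufficiently large $d$, some $L$-regular measure $P_Y$ on $\mathbb R^d$ has the following property. With $P_X=\gamma_d$, every $S:\mathbb R^d\to\mathbb R^d$ with $\mathcal E(S)\le cd^2$ satisfies:*

(i) *$\|S-D\varphi_0\|_{L^2(\gamma_d)}>c\sqrt d$.*

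(ii) *If $W_2(S_\#\gamma_d,P_Y)\le c\sqrt d$, then $\|S-\mathrm{id}\|_{L^2(\gamma_d)}\ge K\,W_2(\gamma_d,P_Y)$.*

Part (i) excludes all maps with Lipschitz constant at most $\sqrt{cd}$. A polynomial of degree $r$ has energy at most $r\|S\|^2_{L^2(\gamma_d)}$, so it also excludes polynomials of degree $o(d)$. An estimator that is restricted to such a class keeps an error of order $\sqrt d$ at every sample size. The threshold $d^2$ is sharp.

**PROPOSITION 2.** *Let $P_X=\gamma_d$ and $\int|y|^4dP_Y\le L^2d^2$. For every $\delta>0$ there is a smooth map $S$ with $\|S-D\varphi_0\|_{L^2(\gamma_d)}\le\delta\sqrt d$ and $\mathcal E(S)\le32L^4\delta^{-6}d^2$.*

The last theorem places no restriction on the algorithm or on its running time. A *query* returns either an independent draw from $P_Y$, or the values and all derivatives of the density, of $\Phi$, and of $\Phi^{-1}$ at a chosen point.

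**THEOREM 3** (Query complexity). *For every $K\ge1$ there is a $c>0$ such that the following holds for large $d$ and $P_X=\gamma_d$. Suppose that a randomized algorithm, for every $d^5$-regular $P_Y$ on $\mathbb R^d$, does one of the following:*

(i) *it approximates $W_2(\gamma_d,P_Y)$ within a factor $K$ with probability at least $2/3$;*

(ii) *on input $X\sim\gamma_d$, it returns $\hat T(X)$ with $E|\hat T(X)-D\varphi_0(X)|^2\le c^2d$.*

*Then it makes at least $e^{cd}$ queries in the worst case.*

### 2.4. Practical Considerations

The usual substitute for the exact problem is entropic regularization (Cuturi, 2013), whose value is

$$\mathrm{OT}_\varepsilon(P_X,P_Y):=\min_\pi\int|x-y|^2d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,P_X\otimes P_Y).$$

The minimum is over couplings. Between empirical measures this value is cheap to compute. Its population counterpart is not, even when $\varepsilon$ does not shrink with $d$.

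**COROLLARY 2.** *There is a $\Delta$ such that, for every fixed $\varepsilon\in[0,10^{-5}]$, computing $\mathrm{OT}_\varepsilon$ to within $c_0d$ is NP-hard on the pairs (3) of degree at most $\Delta$.*

Another approach replaces the coupling by its low-order moments (Mula and Nouy, 2024; Khoo and Tang, 2025). The *moment relaxation of order $r$* minimizes $\ell(|x-y|^2)$ over linear functionals $\ell$ on polynomials in $(x,y)$ of degree at most $2r$. The functional must reproduce the moments of $P_X$ and of $P_Y$. It must also be nonnegative on all polynomials $p^2$, $(1-x_i^2)p^2$, and $(1-y_i^2)p^2$ of admissible degree. For this hierarchy the lower bound needs no complexity assumption.

**PROPOSITION 3.** *For every $K\ge1$ there are $\Delta$ and $c>0$ with the following property. For infinitely many $d$, some pair (3) of degree at most $\Delta$ has $W_2^2\ge d/3600$, while every moment relaxation of order $1\le r\le cd$ has value at most $W_2^2/K$.*

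## 3. CONCLUSION

Smoothness and a Poincaré inequality do not make optimal transport tractable in high dimension. Even with dimension-free constants and known densities, the distance is NP-hard to approximate, and the potential and the map cannot be estimated efficiently unless $\mathsf{NP}\subseteq\mathsf{BPP}$. From a Gaussian source, the Brenier map can be far from every regular map although a bi-Lipschitz transport exists. Polynomial-time guarantees must therefore rest on further structure, such as convexity of the negative log-densities or quantitative regularity of the potential itself. We do not know whether a superpolynomial query bound holds with a dimension-free regularity constant.

## APPENDIX

## A. RESULTS USED IN THE PROOFS

**(A1)** (Håstad, 2001; see Papadimitriou and Vempala, 2006, for the bounded-occurrence form.) For every $\eta>0$ there is a $\Delta_0$ such that it is NP-hard to distinguish $\operatorname{val}(J)\ge1-\eta$ from $\operatorname{val}(J)\le\eta$ among systems of degree at most $\Delta_0$.

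**(A2)** (Talagrand, 1996.) $W_2(\nu,\gamma_d)^2\le2\,\mathrm{KL}(\nu\,|\,\gamma_d)$. Consequently, $W_2(\nu,P)^2\le2L^2\,\mathrm{KL}(\nu\,|\,P)$ if $P$ is $L$-regular.

**(A3)** (Stockmeyer, 1985.) Approximate counting can be done in the polynomial hierarchy. Hence, if $\mathsf P=\mathsf{NP}$, a sum of exponentially many nonnegative polynomial-time computable terms can be approximated to any fixed relative accuracy in deterministic polynomial time.

**(A4)** (Grigoriev, 2001; Schoenebeck, 2008.) For every integer $\alpha$ there is a $c'>0$ such that a uniformly random system with $\alpha n$ equations has the following property with probability tending to one. There is a linear functional $\tilde E$ on the functions of degree at most $c'n$ on $\{\pm1\}^n$ with $\tilde E1=1$, $\tilde Ep^2\ge0$ whenever $\deg p\le c'n/2$, and $\tilde Es_e=J_e$ for all $e$.

We also use Hoeffding's inequality, and the bound $\sqrt{2v\log R}$ for the expected maximum of $R$ centered subgaussian variables with variance proxy $v$.

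## B. PROOFS

### B.1. Proofs of Lemmas 1 and 2

Under $\mu_J$, the vector $z$ is uniform. Given $z$, the $w_e$ are independent with densities $\frac12(1+\frac12J_ez_ew_e)$. Hence

$$E[w_e\mid z]=\frac{J_ez_e}6,\qquad E[w_e^{2r}\mid z]=\frac1{2r+1},\qquad Ez_e^2=\frac1{27}. \tag{B.1}$$

**Proof of Lemma 1.** *Part (i).* We have $G=\sum_eG_e$, where

$$G_e=J_ez_e\Big(\chi'(w_e)+\chi(w_e)\frac{J_ez_e}{2+J_ez_ew_e}\Big),\qquad |G_e|\le12001.$$

Given $z$, the $G_e$ are independent, and they are centered because $\chi(\pm1)=0$. This proves the claims about $G$. The potential is Lipschitz on the cube, and the normal component of $b$ vanishes on the boundary. Integration by parts gives the formula for $\tau$.

*Part (ii).* For $s\in\{\pm1\}^n$, define the reflection

$$R_s(z,w):=\big((s_iz_i)_i,\ (J_es_ew_e)_e\big). \tag{B.2}$$

If $(z',w')=R_s(z,w)$, then $z'_ew'_e=J_ez_ew_e$. Since $R_s$ preserves Lebesgue measure on the cube, it transports $\mu_J$ to $\mu_+$ for every $s$.

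Choose $s$ to attain (1). Then $J_es_e=-1$ for at most $\eta m/2$ entries. Each reflected coordinate contributes $4/3$ to the cost, so

$$W_2^2\le E|X-R_sX|^2\le\tfrac43(n+\eta m/2)\le\eta m.$$

By part (i), $|\tau|\le\|b\|_{L^2(P_X)}W_2\le m\sqrt{\eta/27}\le m/1600$.

*Part (iii).* Let $X=(z,w)$ and $D\varphi_0(X)=(z',w')$, and put $u_e:=w'_e-z'_e/6$. The coordinatewise product $zz'$ lies in the cube. By (1) and multilinearity in $z$,

$$\sum_eJ_ez_ew'_e=\frac16\sum_eJ_e(zz')_e+\sum_eJ_ez_eu_e\le\frac{\eta m}6+\max_{s\in\{\pm1\}^n}\sum_eJ_es_eu_e.$$

The right-hand side depends only on $(z',w')$, which has law $\mu_+$. Given $z'$, the $u_e$ are independent and centered, with ranges of length two. The expected maximum is therefore at most $\sqrt{2mn\log2}\le1.2\,\eta m$. Since $E\sum_eJ_ez_ew_e=m/162$ by (B.1),

$$E\sum_eJ_ez_e(w_e-w'_e)\ge\frac m{162}-2\eta m\ge\frac m{200}. \tag{B.3}$$

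The left-hand side is at most $\sqrt{m/27}\,W_2$, which gives $W_2\ge\sqrt m/40$.

Finally, $|w-w'|\le2\sqrt m$. So $\tau$ differs from the left-hand side of (B.3) by at most

$$2\sqrt m\,\Big(\sum_eE\big[z_e^2w_e^{24000}\big]\Big)^{1/2}=\frac{2m}{\sqrt{27\cdot24001}}\le\frac m{400}.\qquad\blacksquare$$

**Proof of Lemma 2.** Up to a constant, $\log f_J$ is a sum of terms that each depend on four coordinates and have Hessians bounded by an absolute constant. Each coordinate occurs in at most $\Delta$ terms. Hence $\|D^2\log f_J\|_{\rm op}\le C\Delta$.

The map

$$(z,w)\mapsto\Big(z,\ \big(w_e+\tfrac14J_ez_e(w_e^2-1)\big)_e\Big)$$

is an increasing triangular bijection of the cube with Jacobian determinant $2^df_J$, so it is $\Phi^{-1}$. Its Jacobian has diagonal entries in $[\frac12,\frac32]$ and one off-diagonal block. That block has entries of size at most $1/4$, with at most three nonzero entries per row and $\Delta$ per column, so its norm is at most $\sqrt{3\Delta}/4$. Thus $\Phi$ and $\Phi^{-1}$ are $C\sqrt\Delta$-Lipschitz. ∎

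### B.2. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Apply (A1) with $\eta=\min\{10^{-5},(60K)^{-2}\}$. Discard unused variables and repeat every equation $\lceil3/\eta^2\rceil$ times. The value is unchanged, the degree is at most some $\Delta=\Delta(K)$, and $n\le\eta^2m$. In particular, $m\le d\le2m$. Part (i) now follows from Lemma 1, and the regularity claim from Lemma 2.

For part (ii), suppose that such an estimator exists. Evaluating $\Phi$ only requires solving $m$ quadratic equations. Polynomially many observations, with polynomially many digits each, can therefore be simulated in polynomial time, up to an exponentially small error in total variation. Run the estimator and put $\hat u:=\hat\varphi-|\cdot|^2/2$. If it succeeds, Lemma 1(i) gives

$$\big|E[\hat u(X)G(X)]-\tau\big|\le c_0\sqrt d\cdot12001\sqrt m\le m/3200,$$

where the expectation is over $X$ only.

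For independent $X,X'\sim P_X$, the variable $(\hat u(X)-\hat u(X'))G(X)$ has mean $E[\hat u(X)G(X)]$. Its second moment is at most $2(12001m)^2\operatorname{Var}_{P_X}(\hat u)$. This is polynomial in $d$, because $\varphi_0-|\cdot|^2/2$ has oscillation at most $4d$. An average of polynomially many copies, computed with polynomially many digits, thus estimates $\tau$ to within $m/1600$ with probability at least $0.99$.

By Lemma 1, comparing this estimate with $m/640$ decides the problem in (A1). The overall success probability is at least $0.65$, so $\mathsf{NP}\subseteq\mathsf{BPP}$.

For part (iii), average $\langle b(X),X-\hat T(X)\rangle$ instead. Its variance is polynomial, and its mean differs from $\tau$ by at most $\sqrt m\,c_0\sqrt d\le m/3200$. ∎

**Proof of Corollary 1.** By (B.1), for distinct $i,j,k$, the moment $E[w_ez_iz_jz_k]$ equals $J_e/162$ if $\{i,j,k\}=e$, and zero otherwise. By Hoeffding's inequality, $C\log d$ observations estimate all of these at most $d^4$ moments to within $1/400$ with probability at least $1-1/d$. This determines the system. The last claim is Theorem 1(ii). ∎

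### B.3. Proof of Proposition 1

Divide the cube into $M^d$ equal cells. Let $p$ and $q$ be the measures obtained from $P_X$ and $P_Y$ by moving the mass of each cell to its center. Start from $\pi_0\propto e^{-|x-y|^2/\varepsilon}\,p\otimes q$ and perform Sinkhorn's rescaling. Thus $\pi_j$ has first marginal $p$ for odd $j$, and second marginal $q$ for even $j\ge2$. Denote the marginals of $\pi_j$ by $p_j$ and $q_j$.

We recall the convergence argument (Léger, 2021). Each rescaling satisfies

$$\mathrm{KL}(\pi_{j+1}|\pi_j)=\mathrm{KL}(p\otimes q|\pi_j)-\mathrm{KL}(p\otimes q|\pi_{j+1}),$$

and $\mathrm{KL}(p\otimes q|\pi_0)\le4d/\varepsilon$. For odd $j$, the data processing inequality gives

$$\mathrm{KL}(q|q_j)=\mathrm{KL}(\pi_{j+1}|\pi_j)\ge\mathrm{KL}(p_{j+1}|p)=\mathrm{KL}(\pi_{j+1}|\pi_{j+2})\ge\mathrm{KL}(q|q_{j+2}).$$

It follows that $\mathrm{KL}(p_{2r}|p)\le4d/(\varepsilon r)$. Apply (A2) to the measure obtained by reweighting $P_X$ by $p_{2r}/p$ on each cell. This yields

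$$|W_2(p_{2r},q)-W_2(P_X,P_Y)|\le\frac{2\sqrt d}M+L\sqrt{\frac{8d}{\varepsilon r}}.$$

By its product form, $\pi_{2r}$ solves the entropic problem for its own marginals. Every coupling of these marginals has mutual information at most $d\log M$. Hence

$$0\le\int|x-y|^2d\pi_{2r}-W_2(p_{2r},q)^2\le\varepsilon d\log M.$$

Choose $M$, then $\varepsilon$, then $r$, depending only on $L$ and $\delta$, so that the square root of this integral is within $\delta\sqrt d/2$ of $W_2(P_X,P_Y)$. The integral is at most $4d$, so it suffices to compute it to a fixed relative accuracy.

An $L$-regular density on the cube lies between $(2L)^{-d}$ and $(L/2)^d$. Together with the Hessian bound, this shows that its logarithm has a polynomial Lipschitz constant. The cell masses are therefore approximated by Riemann sums, to which (A3) applies. Each Sinkhorn scaling factor is the reciprocal of a sum of positive terms built from the preceding factor, and the final integral is a sum of nonnegative terms. All nonzero terms lie between $e^{-\mathrm{poly}(d)}$ and $e^{\mathrm{poly}(d)}$. A fixed number of successive applications of (A3) thus gives a polynomial-time algorithm with the required relative error. ∎

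### B.4. Proof of Theorem 2

The proof has three steps. Lemma 3 constructs a target that is close to the Gaussian but carries a codeword. Lemma 4 shows that the code can be chosen local, which makes the target regular. A cheap transport must then find a codeword that is almost maximally correlated with its Gaussian input, and Lemma 5 shows that a map of small energy cannot do so.

Fix $0<\eta\le10^{-8}$, and put

$$\alpha:=\lceil32/\eta^2\rceil,\quad n:=\lfloor d/(1+\alpha)\rfloor,\quad m:=d-n,\quad\lambda:=2n\log2,\quad\theta:=\sqrt{\lambda/m}.$$

Throughout, $d$ is large in terms of $\eta$. Then $\alpha n\le m\le2\alpha n$ and $\theta\le1/2$. We write $x=(x_1,x_2)\in\mathbb R^n\times\mathbb R^m$, and $\|\cdot\|_2$ for the $L^2$ norm of a random vector. The letter $C$ denotes absolute constants, and $C_\eta$ constants that depend only on $\eta$.

Call $a:\{\pm1\}^n\to\{\pm1\}^m$ *spread* if, for every $s$,

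$$\#\{s':\langle a(s),a(s')\rangle>\eta m\}\le e^{\eta n}.$$

Write $\hat a:=a/\sqrt m$.

Partition $\mathbb R$ into $M$ intervals of equal Gaussian measure. Take $M=M(\eta)$ so large that $2E\operatorname{Var}(t\mid\text{interval of }t)\le\eta$ for $t\sim\gamma_1$. Split each interval into two subintervals of equal measure, and let $\sigma=1$ on the first and $\sigma=-1$ on the second. Then $\sigma(t)$ is a fair sign that is independent of the interval of $t$. We apply $\sigma$ to vectors coordinatewise.

Fix a smooth, compactly supported $\zeta:\mathbb R\to[0,1]$ with $|\zeta'|\le1$ and $\gamma_1(\zeta\ne1)\le\eta$. Let $A:\mathbb R^n\to[-1,1]^m$ be smooth and satisfy

$$\gamma_n\{z:A_e(z)\ne a_e(\sigma(z))\}\le\eta\quad\text{for every }e. \tag{B.4}$$

Define

$$\Phi_A(z,\xi):=\big(z,\ (\xi_e+\theta A_e(z)\zeta(\xi_e))_e\big),\qquad Q_A:=(\Phi_A)_\#\gamma_d.$$

If $(z,w)=\Phi_A(z,\xi)$ with $(z,\xi)\sim\gamma_d$, then

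$$\|w-\xi-\theta a(\sigma(z))\|_2^2\le8\eta\lambda. \tag{B.5}$$

Indeed, each coordinate of this difference has size at most $2\theta$ and is nonzero with probability at most $2\eta$.

**LEMMA 3.** (i) *$Q_A$ is $C_\eta(1+\Lambda)$-regular, where*

$$\Lambda:=\sup_z\|DA(z)\|_{\rm op}^2+\sup_{z,\ v\in[-1,1]^m}\Big\|\sum_ev_eD^2A_e(z)\Big\|_{\rm op}.$$

(ii) *If $a$ is spread, then $W_2(\gamma_d,Q_A)\le C\eta^{1/4}\sqrt n$.*

**Proof.** The map $\Phi_A$ is increasing and triangular. Its Jacobian has diagonal entries in $[\frac12,\frac32]$ and one off-diagonal block, of norm at most $\|DA\|_{\rm op}$. The log-density of $Q_A$ has the form

$$-\tfrac12|z|^2-\tfrac12|w|^2+\sum_el(w_e,\theta A_e(z))+\text{const},$$

where $l$ is smooth on $\mathbb R\times[-\frac12,\frac12]$, depends only on $\zeta$, and vanishes when its first argument is large. Part (i) follows from the chain rule.

For part (ii), let $s$ be uniform, let $\xi\sim\gamma_m$ be independent of $s$, and let $\nu$ be the law of $w^\circ:=\xi+\theta a(s)$. Then

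$$\frac{d\nu}{d\gamma_m}(w^\circ)=2^{-n}\sum_{s'}\exp\Big(\theta\langle a(s'),\xi\rangle-\frac\lambda2+\theta^2\langle a(s'),a(s)\rangle\Big)=U+V,$$

where $U$ collects the terms with $\langle a(s'),a(s)\rangle\le\eta m$. We have $EU\le e^{\eta\lambda}$. The sum $V$ has at most $e^{\eta n}$ terms. Since $e^{\lambda/2}=2^n$,

$$\log V\le\eta n+\max_{s'}|\theta\langle a(s'),\xi\rangle|,$$

with the maximum taken over these terms. Using $U+V\le(1+U)\max\{V,1\}$ and Jensen's inequality, we obtain

$$\mathrm{KL}(\nu|\gamma_m)\le\log(1+e^{\eta\lambda})+\eta n+\sqrt{2\lambda(\eta n+\log2)}\le C\sqrt\eta\,n.$$

By (A2), we can couple $(s,w^\circ)$ with $x_2\sim\gamma_m$ so that $E|x_2-w^\circ|^2\le C\sqrt\eta\,n$.

Take $x_1\sim\gamma_n$ independent of these variables. Draw each $z_i$ from $\gamma_1$, conditioned to lie in the interval of $x_{1,i}$ and to satisfy $\sigma(z_i)=s_i$. Then $z\sim\gamma_n$ is independent of $\xi$, and $\sigma(z)=s$. Moreover, $z_i$ and $x_{1,i}$ are independent and identically distributed given their interval, so $E|z-x_1|^2\le\eta n$. Together with (B.5), this gives $\|x-\Phi_A(z,\xi)\|_2\le C\eta^{1/4}\sqrt n$. ∎

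**LEMMA 4.** *There are a spread map $a$ and a map $A$ that satisfies (B.4) with $\Lambda\le C_\eta$.*

**Proof.** Let $\bar s:=n^{-1}\sum_is_i$. Choose $\delta=\delta(\eta)>0$ so that at most $e^{\eta n}$ sign vectors have $|\bar s|>1-\delta$. Then choose $k$ with $(1-\delta)^k\le\eta/4$.

Draw $m$ independent uniform tuples $e\in\{1,\dots,n\}^k$. Let $s_e$ be the product of the corresponding coordinates, so that $Es_e=\bar s^k$. If $|\bar s|\le1-\delta$, Hoeffding's inequality gives

$$P\Big(\sum_es_e>\eta m/2\Big)\le e^{-\eta^2m/32}\le e^{-n}.$$

With probability tending to one, this event occurs for no such $s$.

Call a tuple bad if one of its indices occurs more than $\Delta$ times in total. By Markov's inequality, a given tuple is bad with probability at most $k^2(1+2\alpha)/\Delta$. This is at most $\eta/8$ for a suitable $\Delta=\Delta(\eta)$. So with probability at least $1/2$ there are at most $\eta m/4$ bad tuples.

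Fix an outcome with both properties, and replace each bad tuple by the empty tuple, whose product is one. Then $\sum_es_e\le\eta m$ whenever $|\bar s|\le1-\delta$. The map $a(s):=(s_e)_e$ is spread, because $\langle a(s),a(s')\rangle=\sum_e(ss')_e$.

Let $g:\mathbb R\to[-1,1]$ be smooth with bounded derivatives, and equal to $\sigma$ outside a set of Gaussian measure $\eta/k$. Then $A_e(z):=\prod_{i\in e}g(z_i)$ satisfies (B.4). Each $A_e$ involves at most $k$ coordinates, and each coordinate occurs in at most $\Delta$ of them. Hence $\Lambda\le C_\eta$. ∎

**LEMMA 5.** *Let $a$ be spread, and let $B:\mathbb R^d\to\mathbb R^m$ belong to $H^1(\gamma_d)$. Call $x$ good if some $s$ satisfies*

$$|B(x)-\hat a(s)|\le0.01\quad\text{and}\quad\langle x_2,\hat a(s)\rangle\ge0.99\sqrt\lambda.$$

*If the good points have Gaussian measure at least $0.9$, then $\mathcal E(B)>10^{-6}n$.*

**Proof.** Suppose not, and fix an even integer $N\in[n/10,n/5]$. Let $x^0,\dots,x^N$ be a stationary Ornstein–Uhlenbeck chain in which $x^i$ and $x^j$ have correlation $e^{-|i-j|/N}$. Call a step *successful* if both endpoints are good and $B$ changes by at most $0.01$.

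The Hermite expansion gives $E|B(x^1)-B(x^0)|^2\le2\mathcal E(B)/N\le2\cdot10^{-5}$. So a step is successful with probability at least $1-0.1-0.1-0.2>1/2$.

The operator $Hv(x):=E[1_{\rm successful}\,v(x^1)\mid x^0=x]$ is self-adjoint on $L^2(\gamma_d)$, because the chain is reversible and success is symmetric. Since $N$ is even, Jensen's inequality for the spectral measure yields

$$P(\text{all steps are successful})=\langle1,H^N1\rangle\ge\langle1,H1\rangle^N\ge2^{-n/5}. \tag{B.6}$$

On this event, choose a witness $s^j$ for each $x^j$, and put $r_j:=e^{-j/N}\langle\hat a(s^0),\hat a(s^j)\rangle$. Then $r_0=1$, $r_N\le1/e$, and $|r_{j+1}-r_j|\le0.03+1/N$. Hence $r_j\in[0.5,0.6]$ for some $j$. There is therefore a triple $(j,s,s')$ with

$$\langle\hat a(s),\hat a(s')\rangle>\eta,\qquad e^{-j/N}\langle\hat a(s),\hat a(s')\rangle\le0.6, \tag{B.7}$$

$$\langle x_2^0,\hat a(s)\rangle+\langle x_2^j,\hat a(s')\rangle\ge1.98\sqrt\lambda. \tag{B.8}$$

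At most $N2^ne^{\eta n}$ triples satisfy (B.7). For each of them, the left-hand side of (B.8) is a centered Gaussian variable with variance at most $3.2$. So (B.8) has probability at most $\exp(-1.98^2\lambda/6.4)\le2^{-1.22n}$. The union bound gives a total probability of at most $N2^{-0.21n}$, which contradicts (B.6) for large $n$. ∎

**Proof of Theorem 2.** Let $P_Y:=Q_A$, with $a$ and $A$ from Lemma 4. By Lemma 3, we can choose $\eta=\eta(K)$ so that

$$K\,W_2(\gamma_d,P_Y)\le10^{-3}\sqrt n, \tag{B.9}$$

and $P_Y$ is $L$-regular with $L=L(K)$. We claim that, for small $c=c(K)$, no map $S$ satisfies all three inequalities

$$\mathcal E(S)\le cd^2,\qquad W_2(S_\#\gamma_d,P_Y)\le c\sqrt d,\qquad\|S-\mathrm{id}\|_{L^2(\gamma_d)}\le10^{-3}\sqrt n. \tag{B.10}$$

Suppose that $S=(S_1,S_2)$ does. Couple $x\sim\gamma_d$ with $(z,\xi)\sim\gamma_d$ so that $\|S(x)-\Phi_A(z,\xi)\|_2\le c\sqrt d$. Put $s:=\sigma(z)$ and $B:=(A\circ S_1)/\sqrt m$. By (B.4),

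$$\|B(x)-\hat a(s)\|_2\le c\sqrt{\Lambda d/m}+2\sqrt\eta\le0.002$$

when $c$ is small. Next, $\langle\xi+\theta a(s),\hat a(s)\rangle-\sqrt\lambda$ is standard normal. By (B.5) and (B.10),

$$\|\langle x_2,\hat a(s)\rangle-\sqrt\lambda\|_2\le1+10^{-3}\sqrt n+c\sqrt d+\sqrt{8\eta\lambda}\le0.002\sqrt\lambda,$$

again for small $c$. Chebyshev's inequality shows that $x$ is good with probability at least $0.92$. Lemma 5 then gives

$$10^{-6}n<\mathcal E(B)\le\Lambda\,\mathcal E(S)/m\le\Lambda cd^2/m.$$

Since $d^2\le C_\eta nm$, this is impossible for small $c$. The claim follows.

Part (ii) of the theorem follows from the claim and (B.9). For part (i), suppose that $\|S-D\varphi_0\|_{L^2(\gamma_d)}\le c\sqrt d$. Then the second inequality in (B.10) holds. So does the third, because $\|S-\mathrm{id}\|_{L^2(\gamma_d)}\le c\sqrt d+10^{-3}\sqrt n/K$ with $K\ge2$ and $c$ small. This contradicts the claim. ∎

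### B.5. Proof of Proposition 2

Let $T:=D\varphi_0$, and let $(U_t)$ be the Ornstein–Uhlenbeck semigroup. For $u>0$, the map $T_u:=U_uT$ is the gradient of a smooth convex function. Gaussian integration by parts gives

$$E\|DT_u(X)\|_{\rm HS}\le E\operatorname{tr}DT_u(X)=E\langle X,T_u(X)\rangle\le d\sqrt L.$$

Let $X'$ be an independent copy of $X$, and put $X_\beta:=X\cos\beta+X'\sin\beta$. The derivative of $X_\beta$ in $\beta$ is standard Gaussian and independent of $X_\beta$. Hence $E|T_u(X_\beta)-T_u(X)|\le\beta d\sqrt L$, and letting $u\to0$ gives the same bound for $T$.

Choose $\beta\in(0,\pi/2)$ with $\cos\beta=e^{-t}$, so that $\beta^2\le2t$, and put $Z:=|T(X_\beta)-T(X)|$. We have $EZ^4\le16L^2d^2$. By the inequalities of Jensen and Hölder,

$$\|U_tT-T\|^2_{L^2(\gamma_d)}\le EZ^2\le(EZ)^{2/3}(EZ^4)^{1/3}\le(32td)^{1/3}Ld.$$

The Hermite expansion gives $\mathcal E(U_tT)\le\|T\|^2_{L^2(\gamma_d)}/t\le Ld/t$. Take $S:=U_tT$ with $t=\delta^6/(32L^3d)$. ∎

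### B.6. Proof of Theorem 3

We keep the notation of Section B.4. Let $\omega:\mathbb R\to[0,1]$ be smooth, vanish near the jumps of $\sigma$, and equal one outside a set of Gaussian measure $\eta/n$. It can be chosen with $|\omega'|\le C_\eta n$ and $|\omega''|\le C_\eta n^2$. For an arbitrary map $a$, put

$$A(z):=a(\sigma(z))\prod_i\omega(z_i).$$

This map is smooth, satisfies (B.4), and has $\Lambda\le C_\eta d^4$. So $Q_A$ is $d^5$-regular for large $d$. Near any point $z$, the map $A$ is determined by the single value $a(\sigma(z))$. Each query, including a draw from $Q_A$, can therefore be answered by reading one value of $a$. We compare two random choices of $a$.

*First case: the values of $a$ are independent and uniform.* By Hoeffding's inequality, $a$ is spread with probability at least $1-4^ne^{-\eta^2m/2}$, which tends to one. In that event, Lemma 3 gives $W_2(\gamma_d,Q_A)\le C\eta^{1/4}\sqrt n$.

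*Second case: $a=h_2\circ h_1$.* Here $h_1:\{\pm1\}^n\to\{1,\dots,R\}$ and $h_2:\{1,\dots,R\}\to\{\pm1\}^m$ are independent uniform random functions, and $R:=\lceil e^{\eta n}\rceil$. Fix any outcome. For $x\sim\gamma_d$, write $D\varphi_0(x)=(z,w)=\Phi_A(z,\xi)$ and $s=\sigma(z)$. Projecting $w-x_2$ on $\hat a(s)$ gives

$$|D\varphi_0(x)-x|\ge\sqrt\lambda-|\langle\xi,\hat a(s)\rangle|-\max_{s'}|\langle x_2,\hat a(s')\rangle|-|w-\xi-\theta a(s)|.$$

The map $a$ takes at most $R$ values. With (B.5), the three subtracted terms have total expectation at most $1+\sqrt{2\log(2R)}+\sqrt{8\eta\lambda}\le C\sqrt{\eta n}$. Since $\sqrt\lambda>1.17\sqrt n$, for small $\eta$ we have $|D\varphi_0(x)-x|\ge\sqrt n$ with probability at least $0.95$. In particular, $W_2(\gamma_d,Q_A)\ge0.9\sqrt n$.

Choose $\eta$, and then $c$, small in terms of $K$. An algorithm of type (i) then identifies either case with probability at least $2/3-o(1)$. So does an algorithm of type (ii), by testing whether $|\hat T(X)-X|>\sqrt n/2$.

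Until two distinct inspected arguments have the same image under $h_1$, the values read in the second case are independent and uniform, as in the first. With $N$ queries, the two laws of the transcript thus differ by at most $N^2/R$ in total variation. Hence $N^2\ge R/4$, and $N\ge e^{cd}$ for a suitable $c>0$. ∎

### B.7. Proofs of Corollary 2 and Proposition 3

**Proof of Corollary 2.** Use the systems from the proof of Theorem 1 with $\eta=10^{-5}$. If $\operatorname{val}(J)\le\eta$, then $\mathrm{OT}_\varepsilon\ge W_2^2\ge d/3600$.

If $\operatorname{val}(J)\ge1-\eta$, divide the cube into $1000^d$ equal cells. Draw $Y$ from $P_Y$ conditioned on the cell that contains $D\varphi_0(X)$. This coupling has mutual information at most $d\log1000$, so

$$\mathrm{OT}_\varepsilon\le(\sqrt\eta+0.002)^2d+\varepsilon d\log1000\le10^{-4}d.$$

The two bounds differ by more than $2c_0d$. ∎

**Proof of Proposition 3.** Let $\eta\le10^{-5}$, and take a random system with $\alpha n$ equations, where $\alpha=\lceil8/\eta^2\rceil$. By Hoeffding's inequality and a union bound, its value is at most $\eta/2$ with probability tending to one. As in Lemma 4, with probability at least $1/2$ we can bound the degree by some $\Delta(\eta)$ by deleting at most a fraction $\eta/4$ of the equations.

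For large $n$, there is thus a system of degree at most $\Delta$ with $\operatorname{val}(J)\le\eta$ and $n\le\eta^2m$, for which the functional $\tilde E$ of (A4) exists. Lemma 1 gives $W_2^2\ge m/1600\ge d/3600$.

Each coordinate of the reflection (B.2) has degree at most three in $s$. For $6r\le c'n$, we may therefore define

$$\ell(p):=\tilde E_s\,E_X\,p(X,R_sX)$$

on polynomials of degree at most $2r$. This functional reproduces the moments of both marginals, because $R_sX\sim P_Y$ for every $s$. It satisfies the positivity constraints, because for fixed $x$ the factors $1-x_i^2$ and $1-(R_sx)_i^2$ are nonnegative and do not depend on $s$. Finally, $\tilde Es_e=J_e$ and $|\tilde Es_i|\le1$, so

$$\ell(|x-y|^2)=\frac13\sum_i\tilde E(2-2s_i)+\frac13\sum_e\tilde E(2-2J_es_e)\le\frac{4n}3\le\frac43\eta^2m.$$

This is at most $W_2^2/K$ when $\eta$ is small. Since $d\le(1+\alpha)n$, the bound applies to all orders $r\le cd$ for some $c>0$. ∎
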